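# Quantum chaos in the Sherrington–Kirkpatrick and Ising models with an exponentially weak transverse random energy field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical spin model in a transverse random energy field has an exactly solvable free energy. We prove that such a model can also be quantum chaotic when the field strength $\Gamma$ is exponentially small in the number $N$ of spins. Under three conditions on a classical energy shell, every eigenstate in a window of exponentially many levels is thermal, and the disorder-averaged level spacings follow the law of the Gaussian orthogonal ensemble. For the Sherrington–Kirkpatrick model with $\Gamma=e^{-\gamma N}$, at energy densities with $\mathsf e^2<\min(\gamma,\frac14\ln2)$, chaos sets in exactly at $\gamma=\frac12\ln2-\mathsf e^2$. For the Ising ferromagnet on a torus, in any dimension and at any positive temperature, every $0<\Gamma\le2^{-N/4}$ makes the bulk of a thermally typical degenerate level chaotic. Both results hold within a spin-flip sector. Fields of fixed strength are not treated.

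---

*Introduction.*— Two properties are commonly taken to define a chaotic many-body Hamiltonian. Its eigenstates obey the eigenstate thermalization hypothesis (ETH) [1], and its level spacings follow random matrix theory, for real Hamiltonians the Gaussian orthogonal ensemble (GOE) [2]. Quantum spin glasses are expected to show a transition between this behavior and localization [3]. Rigorous work on their eigenstates has mostly concerned the edge of the spectrum [4].

Shiraishi [5] introduced a tractable family of quantum models by adding to a classical Hamiltonian a random energy model that is diagonal in the $x$ basis. He computed the free energy, observed that it does not reveal how the field changes the eigenstates, and left the dynamics open. He also noted that this field has more structure than the random perturbations used in thermalization theory.

Those perturbations are full random matrices. For a Hamiltonian plus a Wigner matrix, ETH is known [6], and so are GOE statistics for Gaussian perturbations [7]. Weak unitarily invariant perturbations thermalize degenerate Hamiltonians [8], including the Ising model [9]. For structured perturbations of degenerate spin models, chaos has been observed numerically [10].

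In the $x$ basis, Shiraishi's model is an Anderson model, with only one random number per basis state. GOE statistics were recently proved for weakly disordered Anderson models on random regular graphs [11] and on tori [12]. Here the hopping operator is instead a many-body Hamiltonian. It may have random signs or exponentially degenerate levels, and its density of states at the energies of interest is exponentially small.

In this Letter we give a criterion on the classical Hamiltonian that implies ETH, for every eigenstate in a window and an arbitrary observable, together with GOE spacings. We verify it for the Sherrington–Kirkpatrick (SK) and Ising models at exponentially weak field. For the SK model we also prove localization on the other side of the threshold.

The proof follows the resolvent along a Brownian flow, as in [13]. Controlling repeated scattering by the $\ell^4$ norm of resolvent columns is an idea of [14]. The strategy of extracting an effective GOE perturbation from diagonal noise appears in [11,12]. No result of these papers is used. Our main steps are a closed system of three resolvent estimates and an estimate of fourth moments of eigenvectors.

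*Model and main result.*— Consider $N$ spins with

$$H=H_{\rm cl}^z+\Gamma R^x,\qquad R^x=\sum_\xi E_\xi|\xi\rangle\langle\xi|. \tag{1}$$

Here $H^z_{\rm cl}|\sigma\rangle=H_{\rm cl}(\sigma)|\sigma\rangle$ in the $z$ basis, $\xi$ runs over the $x$ basis, and the $E_\xi$ are independent $\mathcal N(0,N)$ variables. The SK model is $H_{\rm SK}(\sigma)=N^{-1/2}\sum_{i<j}J_{ij}\sigma_i\sigma_j$ with independent standard Gaussian $J_{ij}$.

If $H_{\rm cl}(-\sigma)=H_{\rm cl}(\sigma)$, we always restrict $H$ to one eigenspace of the global flip. Then $|\sigma\rangle$ stands for $(|\sigma\rangle\pm|-\sigma\rangle)/\sqrt2$ with $\sigma_N=1$, and $H$ has the form (1) on $N-1$ spins. We write $D$ for the dimension and $v=\Gamma\sqrt N$. Configurations form a group under sitewise multiplication.

The spectrum is almost surely simple, because its discriminant is a nonzero polynomial in the $E_\xi$. We denote the eigenvalues by $\lambda_1<\lambda_2<\cdots$ and real normalized eigenvectors by $u_i$.

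Given an energy $E_0$, define a Lorentzian energy shell by

$$p(\sigma)=\frac{v^2/D}{(H_{\rm cl}(\sigma)-E_0)^2+b^2},\qquad n=\frac{Db^2}{v^2}, \tag{2}$$

where $b>0$ is fixed by $\sum_\sigma p(\sigma)=1$. Thus $b$ is the golden-rule width and $n$ is the effective number of configurations in the shell. Put

$$E=E_0-\sum_\sigma p(\sigma)(H_{\rm cl}(\sigma)-E_0),\qquad \delta E=\pi b/n.$$

An event holds *with overwhelming probability* (w.o.p.) if, for every $q$, it fails with probability at most $D^{-q}$ for large $N$.

**Definition.** $H$ is *chaotic at $E_0$* if $b$ exists, $n\ge D^c$ for a constant $c>0$, and the following hold in the window $\mathcal W=\{\lambda:|\lambda-E|\le bD^{-c/2}\}$. Probabilities refer to $R^x$.

(i) W.o.p., $\mathcal W$ contains $(1+o(1))|\mathcal W|/\delta E$ eigenvalues. For every $\varepsilon>0$, their eigenvectors satisfy $\max_\xi|\langle\xi|u_i\rangle|^2\le D^{\varepsilon-1}$ w.o.p.

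(ii) For every Hermitian $O$ independent of $R^x$, w.o.p.

$$\max_{\lambda_i\in\mathcal W}\Big|\langle u_i|O|u_i\rangle-\sum_\sigma p(\sigma)\langle\sigma|O|\sigma\rangle\Big|\le D^{-c/1000}\|O\|. \tag{3}$$

(iii) For every $r$ and $f\in C_c^\infty(\mathbb R^r)$,

$$\frac{\delta E}{|\mathcal W|}\,\mathbb E\sum_{\lambda_i\in\mathcal W}f\Big(\frac{\lambda_{i+1}-\lambda_i}{\delta E},\dots,\frac{\lambda_{i+r}-\lambda_i}{\delta E}\Big)\to\langle f\rangle_{\rm GOE}. \tag{4}$$

The right side is the limiting expectation for bulk GOE gaps with unit mean spacing [2].

**Theorem 1.** *Let $H_{\rm cl}=H_{\rm SK}$ and $\Gamma=e^{-\gamma N}$. Fix $\mathsf e$ with $\mathsf e^2<\frac14\ln2$, and put $\gamma_c=\frac12\ln2-\mathsf e^2$.*

*(a) If $\mathsf e^2<\gamma<\gamma_c$, then with probability tending to one over $J$, $H$ is chaotic at $E_0=\mathsf eN$.*

*(b) If $\gamma>\gamma_c$, then with probability tending to one, all but a vanishing fraction of the $\sigma$ with $|H_{\rm SK}(\sigma)-\mathsf eN|\le1$ satisfy $\max_i|\langle\sigma|u_i\rangle|^2=1-o(1)$.*

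For $\frac14\ln2<\gamma<\frac12\ln2$, the theorem gives a many-body mobility edge at $\mathsf e^2=\frac12\ln2-\gamma$, with ETH and GOE statistics on its inner side.

*Extension to general spin systems.*— Part (a) follows from a criterion that needs neither locality nor randomness of $H_{\rm cl}$.

**Theorem 2.** *Suppose that $b$ exists and that, for constants $c\in(0,1)$ and $C_0$,*

$$\sum_{\sigma,\tau,\tau'}\sqrt{p(\sigma)p(\tau)p(\tau')p(\sigma\tau\tau')}\le D^{-c}n, \tag{A}$$

$$\sum_\sigma\sqrt{p(\sigma)p(\sigma a)}\le1-N^{-C_0}\quad\text{for all }a\ne1, \tag{B}$$

$$n\sum_\sigma p(\sigma)^2\ge N^{-C_0}. \tag{C}$$

*Then $H$ is chaotic at $E_0$ with this $c$, uniformly over such Hamiltonians.*

Condition (A) says that the shell is far from closed under triple products. Its terms with $\tau=\tau'$ give $n\ge D^c$. Condition (B) excludes approximate spin-flip symmetries, and (C) excludes band edges.

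For a second application, let $H_{\rm cl}=-\sum_{\langle ij\rangle}\sigma_i\sigma_j$ on a $d$-dimensional torus with equal sides. Fix $0<\beta<\infty$. Let $\mathcal S$ be a level set of $H_{\rm cl}$, with energy $E_{\mathcal S}$ and Gibbs probability at least $N^{-2}$. Such levels carry all but $O(1/N)$ of the Gibbs measure. Put $w_0=v\sqrt{|\mathcal S|/D}$.

**Theorem 3.** *Let $0<\Gamma\le2^{-N/4}$ and fix $\varepsilon>0$. Then $H$ is chaotic at $E_0=E_{\mathcal S}+xw_0$, uniformly in $|x|\le1-\varepsilon$, and $p$ may be replaced in (3) by the uniform measure on $\mathcal S$. W.o.p., the windows together contain $(1-O(\varepsilon))|\mathcal S|$ eigenvalues, and (3) holds for all of them at once.*

There is no lower bound on $\Gamma$, and critical and ordered temperatures are included. Theorems 1 and 3 are derived in the End Matter.

*Proof of Theorem 2: local law.*— We write $X\prec Y$ if $|X|\le D^\varepsilon Y$ w.o.p. for every $\varepsilon>0$. Powers of $N$ are $\prec1$. We choose units with $v=1$ and write matrices in the $x$ basis. Then $H$ is the value at $t=1$ of $H_t=H^z_{\rm cl}+\operatorname{diag}(B_w(t))$, where the $B_w$ are independent Brownian motions.

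We use the Burkholder and noncommutative Khintchine inequalities [15] in the form

$$\Big\|\sup_{t'\le t}\Big\|\int_0^{t'}\sum_w\Phi_w\,dB_w\Big\|\Big\|_{L^q}^2\le C_q\int_0^t\big\|[\Phi]\big\|_{L^q}^2\,dt',\qquad q\ge4. \tag{5}$$

For the $\ell^2$ or $\ell^4$ norm, $[\Phi]$ is the norm of the vector $(\sum_w|\Phi_w|^2)^{1/2}$. For the operator norm, $[\Phi]^2=D^{2/q}(\|\sum_w\Phi_w\Phi_w^*\|+\|\sum_w\Phi_w^*\Phi_w\|)$.

Let $\omega_0=E_0+ib$ and $|\omega-\omega_0|\le D^{-c/3}b$. Put $M=(H^z_{\rm cl}-\omega)^{-1}$, $m=\operatorname{Tr}M/D=M_{xx}$ and $\rho=\operatorname{Im}m$. At $\omega_0$ we write $M_0$ and $m_0$. The eigenvalues of $M_0$ satisfy $|M_0(\sigma)|^2=Dp(\sigma)$, and $\operatorname{Im}m_0=b\le1$. Both $M(\sigma)/M_0(\sigma)$ and $\rho/b$ equal $1+O(D^{-c/3})$. Define

$$z_t=\omega-tm,\qquad\eta=\operatorname{Im}z_t,\qquad s=\eta/\rho,\qquad K=D\rho\eta. \tag{6}$$

Then $ds/dt=-1$, $s(0)=1+O(D^{-c/3})$ and $D\eta^2=Ks$. Up to a constant, $K$ will be the number of levels within distance $\eta$ of $\operatorname{Re}z_t$.

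Let $G=(H_t-z_t)^{-1}$, with columns $g_w$, and let $\Delta=\operatorname{diag}(G_{ww}-m)$. Itô's formula and the Ward identity give

$$dG=-\sum_wg_wg_w^T\,dB_w+G\Delta G\,dt, \tag{7}$$

$$\|g_w\|_2^2=\operatorname{Im}G_{ww}/\eta=(1+O(\|\Delta\|/\rho))/s. \tag{8}$$

Write $G^+=G$, $G^-=\bar G$, and $\hat f=\operatorname{diag}(f)$ for a vector $f$. Let $\Pi$ project onto constant vectors, and let $\circ$ be the entrywise product. Set

$$\Theta^\pm=G\circ G^\pm,\quad Q=\max_w\|g_w\|_4^4,\quad\zeta=\max_w\|G\hat g_w\|,\quad\Psi^2=D^{-c}+K^{-1}.$$

Fourier transformation on the group and (A) give $Q(0)\le3D^{-c}\rho^2$. The matrices $\Theta^\pm(0)$ are normal, with eigenvalues $\mu=D^{-1}\sum_\sigma M(\sigma)M^\pm(\sigma a)$. Except for the constant mode of $\Theta^-$, all of them satisfy

$$|1-t\mu|\ge\tfrac12N^{-C_0},\qquad0\le t\le s(0). \tag{9}$$

For $a\ne1$ this follows from (B). For $a=1$ it follows from (C), because $\operatorname{Re}\operatorname{Tr}M_0^2/D=1-2n\sum_\sigma p(\sigma)^2$.

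Similarly, $z_t(\omega)-z_t(\omega_0)=(\omega-\omega_0)(1-t\operatorname{Tr}MM_0/D)$, and the last factor obeys (9). By Rouché's theorem, every $z$ within $D^{-2c/5}b$ of $z_t(\omega_0)$ equals $z_t(\omega)$ for an allowed $\omega$. All spectral parameters chosen below lie in this disc.

**Lemma 4.** *For each $\varepsilon>0$, simultaneously for all $\omega$ and $t$ with $K\ge D^\varepsilon$,*

$$\max_{x,y}|G_{xy}-M_{xy}|\prec\rho\Psi,\qquad Q\prec\rho^2\Psi^2/s,$$

$$\|\Theta^+\|+\|\Theta^--\Pi/s\|+\zeta\prec1+\Psi^{1/2}/s.$$

*Proof.* All quantities are polynomially Lipschitz in $\omega$, so a net reduces the claim to a fixed $\omega$. We apply (5) on dyadic ranges of $s$.

Let $\tilde\Theta^+=\Theta^+$ and $\tilde\Theta^-=(1-\Pi)\Theta^-(1-\Pi)$. For each sign, $\Xi=\tilde\Theta(0)(1-t\tilde\Theta(0))^{-1}$ solves $\dot\Xi=\Xi^2$, and $\|\Xi\|\le N^C$ by (9). Let $L$ be an arbitrarily small power of $D$ with $L^2\Psi^{1/2}\le1$. Stop the flow when one of

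$$\|\Delta\|\le L\rho\Psi,\qquad Q\le L\rho^2\Psi^2/s,\qquad\|\tilde\Theta-\Xi\|\le L\Psi^{1/2}/s \tag{10}$$

becomes an equality. Until then, (8) gives $\|g_w\|_2^2\le2/s$. These numbers are the row sums of $\Theta^-$, so (8) also gives $\Theta^-=\Pi/s+\tilde\Theta^-+O(L\Psi/s)$. We now improve each bound in (10).

*Step 1: $\Theta$.* The Frobenius norm and the Schur test give

$$\|G\hat g\|^4\le\sum_{x,y}|g(x)|^2|(G^*G)_{xy}|^2|g(y)|^2\le\frac{2\|g\|_4^4}{\eta^2s}.$$

Hence $\zeta\le2L^{1/4}\Psi^{1/2}/s$, and the same bound holds with either factor conjugated.

By (7), the noise coefficients of $\Theta^\pm$ are sums of two matrices of the type $\hat g_wG^\pm\hat g_w$. Since $\sum_w|\hat g_w|^2\le2/s$, both of their square sums have norm $O(\zeta^2/s)$. The drift is $(\Theta^\pm)^2$ plus two terms of the type $\sum_w\Delta_w\hat g_wG^\pm\hat g_w$, each of norm at most $2\|\Delta\|/(\eta s)$.

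Thus $\mathcal E=\tilde\Theta-\Xi$ has drift $\Xi\mathcal E+\mathcal E\Xi+O(L^2\Psi/s^2)$. Multiplying $\mathcal E$ on both sides by $1-t\tilde\Theta(0)$ removes the linear terms. Then (5) and (9) give $\|\mathcal E\|\prec L^{1/4}\Psi^{1/2}/s$.

*Step 2: $Q$.* By (10), $\|\Theta^+\|$ and $\|\Theta^--\Pi/s\|$ are at most $\chi=\min(3/s,\,N^C+2/(Ls))$. For each fixed $\alpha\in(0,1]$,

$$\int(s\chi)^\alpha\,\frac{dt}s\le C_\alpha\ln N. \tag{11}$$

Consider column $x$ of (7) in $\ell^4$. Its noise satisfies

$$[\Phi]^2=\big\|\Theta^-|g_x|^2\big\|_2\le\chi\|g_x\|_4^2+2D^{-1/2}s^{-2}.$$

Its drift satisfies

$$\|G\Delta g_x\|_4^2\le\|G\Delta g_x\|_\infty\|G\Delta g_x\|_2\le CL^2\Psi^2\rho s^{-5/2}.$$

Note that $D^{-1/2}/s=\rho(Ks)^{-1/2}$. The initial value, the drift and the last noise term therefore contribute $O(\rho\Psi/\sqrt s)$ to $\|g_x\|_4^2$. Apply (5) and Gronwall's inequality in $L^q$. By (11), the Gronwall factor is a power of $N$, so $Q\prec\rho^2\Psi^2/s$.

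*Step 3: $\Delta$.* Viewed as a vector, $\Delta$ has drift $\Theta^+\Delta$. The martingale part of any entry of $G$ has quadratic variation at most $\int Q\,dt\prec\rho^2\Psi^2$. Interpolation between $\ell^2$ and $\ell^\infty$ gives $\|\Theta^+\|_{\ell^q\to\ell^q}\le2(s\chi)^{2/q}/s$. Pathwise Gronwall in $\ell^q$ and (11) yield $\|\Delta\|\prec D^{1/q}\rho\Psi$ for every $q$.

Hence w.o.p. the flow is never stopped. Finally, $|(G\Delta G)_{xy}|\le2\|\Delta\|/s$ gives the off-diagonal bound. ∎

For $D^\varepsilon\le K\le D^{c/10}$ we have $s\le2K^{-9}$, and Lemma 4 reads

$$|G_{xy}-M_{xy}|\prec\frac\rho{\sqrt K},\qquad Q\prec\frac1{Ds^2},\qquad\|\Theta^+\|+\Big\|\Theta^--\frac\Pi s\Big\|+\zeta\prec\frac{K^{-1/4}}s. \tag{12}$$

Since $\operatorname{Im}G\circ\operatorname{Im}G=(\Theta^--\operatorname{Re}\Theta^+)/2$, all $f$ with $\Pi f=0$ satisfy

$$\operatorname{Tr}(\hat f^*\operatorname{Im}G\,\hat f\operatorname{Im}G)\prec K^{-1/4}\|f\|_2^2/s. \tag{13}$$

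Let $K_*=D^{c/50}$ and $X=nD^{-c/2}$. For $1-K_*/n\le t\le1$, define from the eigenpairs of $H_t$

$$x_i=Db\,(\lambda_i-\operatorname{Re}z_t(\omega_0)),\qquad C_{ij}=D\sum_wu_i(w)^2u_j(w)^2.$$

At $t=1$, the window $\mathcal W$ is $|x|\le X$. For $|x|\le4X$ and $D^\varepsilon\le\ell\le K_*$, (12) gives

$$\sum_j\frac1{x_j-x-i\ell},\quad\sum_j\frac{C_{ij}}{x_j-x-i\ell}\ =\ \frac{m_0}b+O_\prec(\ell^{-1/2}). \tag{14}$$

Integrate the imaginary part of the first sum over an interval of length $\Lambda\le K_*$, at height $\ell=\max(\Lambda^{2/3},D^\varepsilon)$. The smoothing error is $O_\prec(\ell)$, by (14) at dyadic heights up to $\Lambda$. So the interval contains $\Lambda/\pi+O_\prec(1+\Lambda^{2/3})$ points. In particular,

$$x_j-x_i=\pi(j-i)+O_\prec(|j-i|^{2/3})\qquad(|x_i|\le3X,\ |j-i|\le K_*/4). \tag{15}$$

Also $u_i(w)^2\le\eta\operatorname{Im}G_{ww}\le2K/D$ when $\operatorname{Re}z=\lambda_i$. This proves (i), and shows that $C_{ij}\prec1$ for $|x_i|\le3X$.

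*Proof of Theorem 2: eigenstate thermalization.*— Since $u_i$ and $|\sigma\rangle$ are real, we may assume that $O$ is real symmetric. We may also assume $\|O\|\le1$ and $\sum_\sigma p(\sigma)\langle\sigma|O|\sigma\rangle=0$. Follow a path $z_t$ that ends at $t=1$ with $\operatorname{Re}z\in\mathcal W$ and $\eta=K_*/(Db)$. Let $t_1$ be the time at which $K=K_*^4$, and let $s_1=s(t_1)$. Put

$$Y=O\operatorname{Im}G\,O,\quad P=\operatorname{Tr}(Y\operatorname{Im}G),\quad y^\pm_w=(GOG^\pm)_{ww},\quad U=\frac D{s_1}+\frac{K^{-1/8}}{\eta^2}.$$

We show that $P\prec U$. The function $U$ is increasing. At all times, (8) gives $|y_w^\pm|\le2/s$ and $P\le2D/s$. After $t_1$, stop when one of $P\le L^2U$ and $s\|y^\pm\|_2^2\le LU$ becomes an equality.

First, (7) gives $d\operatorname{Tr}OG=\sum_wy_w^+(\Delta_w\,dt-dB_w)$. Initially $\operatorname{Im}\operatorname{Tr}OM=O(D^{1-c/3}\rho)$. We use the trivial bound on $y^+$ before $t_1$ and the stopping bound afterwards. Since $D^2\rho^2/K=D/s$, this gives $|\operatorname{Im}\operatorname{Tr}OG|^2\prec LU$. Therefore

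$$s\|\Pi y^-\|_2^2=|\operatorname{Im}\operatorname{Tr}OG|^2/K\prec U.$$

Next, $\|GOG^\pm\|_F^2=P/\eta^2$. The drift of $y^\pm$ is $\Theta^\pm y^\pm$ plus terms containing $\Delta$, whose norm is $\prec(P/K)^{1/2}s^{-3/2}$. Splitting $G=(G-M)+M$ bounds the rate of quadratic variation by

$$C\sum_{u,w}|G_{uw}|^2|(GOG^\pm)_{uw}|^2\prec(P/K+D)/s^2.$$

Integrate the equations for $y^+$ and $(1-\Pi)y^-$ from $t_1$, using (12). The result is $s\|y^\pm\|_2^2\prec U$.

Finally, the drift of $P$ is at most $\|y^+\|_2^2+\|y^-\|_2^2+2\|\Delta\|P/\eta\prec U/s$. Its quadratic variation has rate at most $4\sum_w\|Y^{1/2}g_w\|_2^4$. To bound this, let $\Pi'$ be the spectral projection of $H_t$ within $\eta'=K^{1/8}\eta$ of $\operatorname{Re}z_t$, and split $g_w$ accordingly.

For the outer part, (8) at height $\eta'$ gives $\|(1-\Pi')g_w\|_2^2\le CK^{-1/8}/s$. Since $\|Y\|\le1/\eta$ and $\operatorname{Tr}G^*YG=P/\eta$, this part contributes at most $CK^{-1/8}P/(s\eta^2)\le CPU/s$.

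For the inner part, let $\psi$ be a unit vector in the range of $\Pi'$, and put $f=|\psi|^2-1/D$. Then $\|f\|_2^2=\langle\psi,\hat f\psi\rangle\le\|\Pi'\hat f\Pi'\|_F$. Applying (13) at height $\eta'$ gives $\|\psi\|_4^4\prec\rho\eta K^{-1/8}$. The numbers $\|Y^{1/2}\Pi'g_w\|_2^2$ form the diagonal of a positive matrix supported in the range of $\Pi'$, with trace at most $P/\eta$. Diagonalizing that matrix shows that this part contributes $\prec K^{-1/8}P^2/s$.

By (5), $P\prec LU$, so w.o.p. no stopping occurs. Since $L$ is arbitrary, $P\prec U$. At $t=1$, every $\lambda_i$ within $\eta$ of $\operatorname{Re}z$ then satisfies

$$\langle u_i|O|u_i\rangle^2\le4\eta^2P\prec K_*^{-1/8}.$$

A union bound over a net in $\mathcal W$ proves (ii).

*Proof of Theorem 2: fourth moments of eigenvectors.*— To obtain the spacings, we first show that $C_{ij}$ is close to its GOE value.

**Lemma 5.** *For fixed $t\in[1-K_*/n,1]$ and $|x|\le3X$,*

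$$\mathbb E\sum_{i,j:\ |x_i-x|,\,|x_j-x|\le K_*}(C_{ij}-1-2\delta_{ij})^2\prec K_*^{3/4}.$$

*Proof.* Follow the path that ends at time $t$ at the point corresponding to $x+iK_*$, starting when $K=K_*^4$. Stop if (12) fails by a factor $L$. This event is negligible in expectations, since all quantities are polynomially bounded.

Define the symmetric multilinear form

$$\kappa(f_1,\dots,f_4)=\sum_w\prod_{l=1}^4f_l(w)-\frac1D\sum_{\text{3 pairings}}(f_{l_1}\!\cdot f_{l_2})(f_{l_3}\!\cdot f_{l_4}),$$

so that $D\kappa(u_i,u_i,u_j,u_j)=C_{ij}-1-2\delta_{ij}$. Let $T(w_1,\dots,w_4)=\kappa(g^\pm_{w_1},\dots,g^\pm_{w_4})$. A superscript $[12]$ restricts $T$ to $w_1=w_2$, and $\Pi$ then acts on the common index. Summing over all choices of signs, put

$$P_0=\eta^4\|T\|_2^2,\quad P_1=\eta^2s\|(1-\Pi)T^{[12]}\|_2^2,\quad P_2=s^2\|(1-\Pi)^{\otimes2}T^{[12][34]}\|_2^2.$$

We need two a priori bounds. For a matrix $Z$, let $\mathcal N(Z)$ be the maximum over signs of

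$$\eta^2\|G^\pm ZG^\pm\|_F^2+s\sum_w|(G^\pm ZG^\pm)_{ww}|^2.$$

Always $\mathcal N(Z)\le3\|Z\|_F^2/\eta^2$. If $\Pi f=0$, then (12) and (13) give $\mathcal N(\hat f)\prec K^{-1/4}\|f\|_2^2/s$. Now

$$\kappa(g,g',\cdot,\cdot)=\hat f-(gg'^T+g'g^T)/D,\qquad f=(1-\Pi)(g\circ g').$$

Therefore

$$\mathcal N\big(\kappa(g_u^\pm,g_w^\pm,\cdot,\cdot)\big)\prec1/(Ds^3). \tag{16}$$

In particular, $P_j\prec K/s^2$ for $j=0,1,2$.

Summing over $u=w$ instead gives $\hat f-2GG^\pm/D$ or its conjugate, where $f$ is the centered diagonal of $GG^\pm$. Here $\|f\|_\infty\prec K^{-1/2}/s$. For $G\bar G$ this is (8), and for $G^2=\partial_zG$ it is Cauchy's estimate applied to $G_{ww}-G_{w'w'}$. Hence replacing any factor $1-\Pi$ by $\Pi$ in $P_1$ or $P_2$ gives a quantity

$$\prec\Sigma:=K^{-5/4}s^{-2}. \tag{17}$$

Call an index of $T$ *free* if it is not restricted to a diagonal. By (7), the noise $dB_u$ acts on one index by $T(\dots x\dots)\mapsto-G^\pm_{xu}T(\dots u\dots)$. The drift either applies $(G\Delta)^\pm$ to one index, or applies this replacement to two indices and sums over $u$.

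Put $\mathcal P=P_0+P_1+P_2+\Sigma$. We list the contributions to $s$ times the drift of $P_j$, suppressing signs.

1. *One free index.* By (8), its quadratic variation cancels the derivative of one factor $\eta$, up to $O_\prec(K^{-1/2}P_j)$. The $G\Delta$ term has the same order.

2. *Two free indices.* The drift term and the cross variation are sums over $u$ of products of two tensors in which both indices equal $u$. In each product, two of the four vectors $g_u^\pm$ are replaced by $\bar Gg_u=(g_u-\bar g_u)/(2i\eta)$. By (17), they contribute at most $CP_{j+1}+O_\prec(\Sigma)$, with an absolute constant $C\ge1$.

3. *One restricted index.* Let $T'$ be the tensor with that pair unrestricted. The quadratic variation is at most $\sum_{u,w}|G_{uw}|^2\|T'(u,w)\|_2^2$. Split $G=(G-M)+M$ and use (16) for the second part. The contribution is $\prec P_{j-1}/K+1/s\prec\mathcal P/K$. Cross variations with other indices contribute $\prec K^{-1/2}\mathcal P$ by Cauchy–Schwarz. So does the $G\Delta$ term, whose norm is at most $(2/s)^{1/2}\|\Delta\|\|T'\|_2$.

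4. *Drift on two indices, at least one restricted.* If they form a pair, the term applies $(1-\Pi)\Theta$ to their common index. If one is free, the term is $\sum_uG_{yu}G_{wu}T(u,w,u,y')$, of norm at most $\zeta\|T^{[13]}\|_2$. If they lie in different pairs, it is $\sum_uG_{yu}G_{wu}T(u,w,u,y)$, of norm at most $Q^{1/2}\|T^{[13]}\|_2$. By (12) and (17), each contributes $\prec K^{-1/4}\mathcal P$.

The factor $s^j$ contributes $-jP_j$. With $P_3=0$, we obtain

$$s\cdot\operatorname{drift}(P_j)\le-jP_j+CP_{j+1}+O_\prec(K^{-1/4}\mathcal P+\Sigma).$$

In $P_0+CP_1+C^2P_2$, the terms without a small factor sum to a nonpositive number. The initial value is $\prec K_*^4/s_1^2$, where $s_1$ is the initial value of $s$, and this is below the final value of $\Sigma$. Gronwall's inequality gives $\mathbb EP_0\prec\Sigma$ at the final time. By the spectral theorem, the sum in the lemma is at most $16D^2\eta^4P_0=16K^2s^2P_0$. ∎

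*Proof of Theorem 2: level spacings.*— Let $k=\lfloor K_*^{1/100}\rfloor$ and $\theta_*=k^{1/100}$. Parametrize the end of the flow by $t=1-(\theta_*-\theta)/n$, with $0\le\theta\le\theta_*$.

During this interval, add to $H_t$ an independent GOE Brownian motion multiplied by $D^{-100}$. This prevents eigenvalue collisions and has a negligible effect on (4) and on all resolvent estimates. We absorb its covariance into $C_{ij}$. Second-order perturbation theory gives

$$dx_i=d\beta_i+\Big(\sum_{j\ne i}\frac{C_{ij}}{x_i-x_j}+\frac{\operatorname{Re}m_0}b\Big)d\theta,\qquad d\langle\beta_i,\beta_j\rangle=C_{ij}\,d\theta. \tag{18}$$

Fix a label $i_0$ with $|x_{i_0}(0)|\le X$, and put

$$I=\{i:|i-i_0|\le k\},\qquad\epsilon_I=\max_{i,j\in I}|C_{ij}-1-2\delta_{ij}|.$$

Stop if $|x_{i_0}|$ reaches $2X$, or if (14), (15) or $C_{ij}\prec1$ fails by a factor $L$.

Cover $[-3X,3X]$ by $O(X/K_*)$ overlapping windows of Lemma 5. Each pair $(i,j)$ belongs to at most $2k+1$ sets $I$. At each fixed $\theta$, summing over the unstopped labels therefore gives

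$$X^{-1}\mathbb E\sum_{i_0}\epsilon_I\prec(kK_*^{-1/4})^{1/2}\le k^{-12}. \tag{19}$$

*The external force.* For $i\in I$, let $F_i$ be the drift in (18) without the terms $j\in I$. With $\ell=\sqrt k$, use

$$\frac1y=\frac y{y^2+\ell^2}+\frac{\ell^2}{y(y^2+\ell^2)}.$$

By (14), the first kernel summed over all $j$ cancels $\operatorname{Re}m_0/b$ up to $O_\prec(k^{-1/4})$. Its sum over $j\in I$ is $\prec\epsilon_I+k^{-1/6}+|i-i_0|/k$, by (15) and antisymmetry. The second kernel, summed beyond an end of $I$ at least $k/2$ labels from $i$, is $\prec\ell/k$ by (14). Thus

$$F_i=F_i^{\rm edge}+O_\prec\big(\epsilon_I+k^{-1/6}+|i-i_0|/k\big), \tag{20}$$

where $F_i^{\rm edge}$ vanishes for $|i-i_0|\le k/2$ and otherwise points toward the center.

Let $\bar x$ be the mean of the $x_i$ over $I$. By (15), $\sum_{i\in I}(x_i-\bar x)^2$ is constant up to $O_\prec(k^{8/3})$. By (18) and (20), its drift is at most $-k\sum_i|F_i^{\rm edge}|+O_\prec(k^2)$. Hence

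$$\mathbb E\int\sum_{i\in I}|F_i^{\rm edge}|\,d\theta\prec k^{5/3}. \tag{21}$$

Internal forces cancel in $d\bar x$, so (21) gives $\mathbb E\sup_\theta|\bar x(\theta)-\bar x(0)|\prec k^{2/3}$. With probability $1-o(1)$, therefore, $x_{i_0}$ moves by less than $k$ and no stopping occurs.

*Comparison with a GOE perturbation.* Let $Z_\theta$ be a GOE matrix indexed by $I$, with off-diagonal variance $\theta$. Let $(\mu_i)_{i\in I}$ be the ordered eigenvalues of $\operatorname{diag}(x_I)+Z_\theta$, and put

$$\Phi_\theta(x_I)=\mathbb E_Z\,f\Big(\frac{\mu_{i_0+1}-\mu_{i_0}}\pi,\dots,\frac{\mu_{i_0+r}-\mu_{i_0}}\pi\Big).$$

This function is symmetric and translation invariant, and it solves

$$\partial_\theta\Phi=\sum_i\partial_i^2\Phi+\sum_{i\ne j}\frac{\partial_i\Phi}{x_i-x_j}.$$

It is the Gaussian smoothing of a Lipschitz function of a matrix. The entries of its matrix Hessian, $\partial_i\partial_j\Phi$ and $(\partial_i\Phi-\partial_j\Phi)/(x_i-x_j)$, are therefore $O(\theta^{-1/2})$. Translation invariance gives $\sum_{i,j}\partial_i\partial_j\Phi=0$. By (18), the drift of $\Phi_{\theta_*-\theta}(x_I(\theta))$ is

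$$\sum_{i\in I}F_i\,\partial_i\Phi+O\big(k^2\epsilon_I(\theta_*-\theta)^{-1/2}\big). \tag{22}$$

By the Hellmann–Feynman formula, $|\partial_i\Phi|\le C\sum\mathbb E_Z\psi_i^2$. The sum runs over the eigenpairs $(\mu,\psi)$ with labels $i_0,\dots,i_0+r$. They satisfy $(x_i-\mu)\psi_i=-(Z\psi)_i$, and $\|Z\|\prec\sqrt{k\theta_*}$. Hence

$$\sum_i|\partial_i\Phi|\le C,\qquad\sum_i|i-i_0|\,|\partial_i\Phi|\prec\sqrt{k\theta_*}. \tag{23}$$

We need a better bound near the ends of $I$. Put $h_i^2=|x_i-\mu|+\theta_*^2$, so that $\sum_ih_i^{-2}\prec1$ by (15). The Khintchine inequality and a net in $\mu$ give $\|\hat h^{-1}Z\hat h^{-1}\|\prec\theta_*^{-1/2}$. The eigenvalue equation then yields $\|\hat h\psi\|_2\le\theta_*+\frac12\|\hat h\psi\|_2$ w.o.p. It follows that $\|\psi\|_1\prec\theta_*$ and $\|Z\psi\|_\infty\prec\theta_*^{3/2}$. Therefore

$$|\partial_i\Phi|\prec\theta_*^3/k^2\qquad\text{for }|i-i_0|>k/2. \tag{24}$$

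Combine (19)–(24). The expected integral of (22), averaged over $i_0$, is

$$\prec\theta_*k^{-10}+\theta_*k^{-1/6}+\theta_*^{3/2}k^{-1/2}+\theta_*^3k^{-1/3},$$

which is a negative power of $k$. The label sets $\{i:|x_i|\le X\}$ at $\theta=0$ and $\theta=\theta_*$ differ by $O(k)=o(X)$ elements with probability $1-o(1)$. It remains to show that $\Phi_{\theta_*}(x_I(0))\to\langle f\rangle_{\rm GOE}$.

We use the following result of Landon and Yau [7, Theorem 2.5]. Let $V$ be a polynomially bounded diagonal matrix of size $N'$. Suppose that $\operatorname{Im}N'^{-1}\operatorname{Tr}(V-x-i\eta)^{-1}$ lies between two positive constants for $|x|<G_0$ and $\ell_0\le\eta\le10$. Suppose also that $1/N'\le\ell_0\ll t'\ll G_0\ll1$, with polynomial separations. Take an index whose classical location for $V+\sqrt{t'}\,{\rm GOE}$ lies in $(-G_0/2,G_0/2)$. Then the gaps at that index, scaled by $N'$ times the free-convolution density, have GOE statistics up to $o(1)$.

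We choose

$$N'=2k+1,\quad V_i=\frac{x_i-x_{i_0}}{N'},\quad t'=\frac{\theta_*}{N'},\quad\ell_0=N'^{-199/200},\quad G_0=N'^{-1/4}.$$

By (15), the hypothesis holds, and the imaginary part is $1+o(1)$ for $|x|\le2G_0$ and $\ell_0\le\eta\le G_0$. The free-convolution density is therefore $(1+o(1))/\pi$. The middle classical location is $O(\sqrt{t'})=o(G_0)$. This proves (iii) and Theorem 2. ∎

*Discussion.*— Under the hypotheses of Theorems 1(a) and 3, the field is too weak to change the free energy density. It nevertheless makes every eigenstate in the stated windows thermal and produces GOE spacings. Since the spectrum is simple, (3) also makes the long-time average of $O$ thermal for every initial state in the span of such a window. For the SK model, the threshold is the point at which the golden-rule width equals the level spacing, that is, $n\approx1$.

The results have three limitations. The spacing law (4) is proved in expectation. Theorem 1 concerns one energy density at a time and does not reach the spin-glass phase $|\mathsf e|>1/2$. Finally, our verification of (A) requires $\gamma>\mathsf e^2$. At stronger fields, including fixed $\Gamma$, virtual transitions through states outside the shell are no longer negligible in Lemma 4, and this proof does not apply.

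## End Matter

### Counting SK energies

We return to the original units. Let $E_0=\mathsf eN$, and let $\varrho\asymp N^{-1/2}e^{-N\mathsf e^2}$ be the density of $H_{\rm SK}(\sigma)\sim\mathcal N(0,(N-1)/2)$ at $E_0$. We use three facts.

**(F1)** If the integer vectors $(\sigma_i\sigma_j)_{i<j}$ of $l$ configurations are linearly independent, their Gram determinant is at least one. The joint density of their energies is then at most $N^{l/2}$.

**(F2)** Let $\sigma\ne\tau$ and $q=\sum_i\sigma_i\tau_i$. The two energies have correlation $r=(q^2-N)/(N^2-N)$. When both arguments are within $2$ of $E_0$, their joint density is at most

$$C\varrho^2(1-r^2)^{-1/2}\exp[2\mathsf e^2q^2/(N-1)].$$

For uniform $\sigma$ and $\tau$, the variable $q/\sqrt N$ is subgaussian with unit variance proxy. Since $2\mathsf e^2<1/2$, the factor multiplying $\varrho^2$ is uniformly integrable.

**(F3)** Let $\nu(h)=\#\{\sigma:|H_{\rm SK}(\sigma)-E_0|\le h\}$. If $h\to0$ and $D\varrho h\to\infty$, then $\nu(h)\ge D\varrho h/\sqrt N$ with probability tending to one.

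To prove (F3), let $Z=\sum_\sigma e^{2\mathsf eH_{\rm SK}(\sigma)}$. By the Gaussian pair densities and the domination in (F2), the two second moments and the mixed moment of $\nu/\mathbb E\nu$ and $Z/\mathbb EZ$ have the same limit. This limit is $\mathbb Ee^{2\mathsf e^2(g^2-1)}$, with $g$ standard Gaussian. So the two ratios differ by $o(1)$ in $L^2$. Since $|2\mathsf e|<1$, $\ln(Z/\mathbb EZ)$ converges in law to a Gaussian variable [16], and (F3) follows.

### Derivation of Theorem 1(a)

The statements below hold with probability tending to one over $J$. Put $b_0=v^2\varrho$.

For a trial value of $b$, the sum of (2) over $\sigma$ has mean at most $C(b_0/b+v^2)$. It is therefore below one at $b=Nb_0$. By (F3), it exceeds one at $b=b_0/N$. Hence

$$b_0/N\le b\le Nb_0,\qquad n=N^{O(1)}e^{2N(\gamma_c-\gamma)}.$$

The configurations counted by $\nu(b_0/N)$ have $p\ge1/(2n)$, which gives (C).

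For (A), quadruples with a repeated configuration contribute at most $3$. Any other quadruple has the form $\sigma,\sigma a,\sigma a',\sigma aa'$, where $(a_i,a_i')$ takes at least three values. Then $(a_ia_j,a'_ia'_j)$ takes all four values, so (F1) applies. Since $\int_{-1}^1|x-ib_0|^{-1}dx=O(N)$, Markov's inequality bounds the sum in (A) by $3+N^CDv^4$. Now $Dv^4/n=N^{O(1)}e^{-2N(\gamma-\mathsf e^2)}$, which proves (A).

For (B), let $h=Nb_0$. The $p$-mass outside $|H_{\rm SK}-E_0|\le h$ is $o(1)$ by Markov's inequality. Let $\nu_a$ count the $\sigma$ for which both $\sigma$ and $\sigma a$ lie in this interval. We claim that for each fixed $l$ and $a\ne1$,

$$\mathbb E\nu_a^l\le N^{C_l}(1+Dh^2)^l.$$

Choose the $l$ configurations in order. Call $\sigma$ *new* if the vectors of $\sigma$ and $\sigma a$ are independent modulo the span of the earlier vectors. A new configuration has at most $D$ choices and costs a factor $4Nh^2$ in probability, by (F1).

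If $\sigma$ is not new, some nonzero vector $(\sigma_i\sigma_j(\alpha+\alpha'a_ia_j))_{i<j}$ lies in a given space of dimension at most $2l$. The vectors of that space have at most $N^{C_l}$ sign patterns. The pattern and the signs of $\alpha\pm\alpha'$ determine $\sigma$ up to one sign on each block $\{i:a_i=\pm1\}$. So there are only polynomially many such $\sigma$, and the claim follows.

Thus $\max_{a\ne1}\nu_a\prec1+Dh^2$, which is exponentially smaller than $n$. Since $p\le1/n$, the left side of (B) is $o(1)$, and Theorem 2 applies. ∎

### Derivation of Theorem 1(b)

Put $\eta=D^{-\varepsilon}/(D\varrho)$ and $\epsilon_0=2v^2/(D\eta^2)$. Since $\gamma>\gamma_c$, the number $\epsilon_0$ is exponentially small for small $\varepsilon$. Let $\omega=H_{\rm SK}(\sigma)+i\eta$. By (F2), (F3) and Markov's inequality, all but a vanishing fraction of the $\sigma$ in question satisfy

$$\sum_{\tau\ne\sigma}\frac{\eta^2}{|H_{\rm SK}(\tau)-\omega|^2}=o(1),\qquad\sum_{|H_{\rm SK}(\tau)-E_0|\le2}\frac\eta{|H_{\rm SK}(\tau)-\omega|}\le2. \tag{25}$$

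Fix such a $\sigma$, and let $M=v(H^z_{\rm SK}-\omega)^{-1}$ and $\tilde\eta=\eta/v$. Then $\sum_y|M_{xy}|^2\le\epsilon_0$.

The part of $M$ from energies within $2$ of $E_0$ has entries at most $2/(D\tilde\eta)$. The rest has norm at most $v$, and $v^4\le\epsilon_0^3\tilde\eta^2$ because $D\varrho^4\ge1$. Hence $\sum_y|M_{xy}|^4\le C\epsilon_0^3\tilde\eta^2$.

Run the flow (7) up to $t=1$. Along it, $\operatorname{Im}z_t=\tilde\eta(1+O(\epsilon_0))$. Until $\|\Delta\|$ reaches $\epsilon_0\tilde\eta$, the Ward identity gives $\|g_w\|_2^2\le C\epsilon_0$. Both $\Theta^\pm$ then have norm $O(\epsilon_0)$ on every $\ell^q$. The arguments of Steps 2 and 3 give $Q^{1/2}+\|\Delta\|\prec\epsilon_0^{3/2}\tilde\eta$, so w.o.p. this threshold is never reached.

The entry $\langle\sigma|G|\sigma\rangle$ has drift $O(\epsilon_0/\tilde\eta)$ and quadratic variation $O(\epsilon_0/\tilde\eta^2)$. The drift of $\operatorname{Im}\operatorname{Tr}G$ is at most $C\epsilon_0\operatorname{Im}\operatorname{Tr}G$. At $t=1$, put $L_i=(\operatorname{Im}z_1)^2/|\lambda_i/v-z_1|^2\le1$. With (25), these estimates give

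$$\sum_iL_i|\langle\sigma|u_i\rangle|^2=1-o(1)\ \text{ w.o.p.},\qquad\mathbb E\sum_iL_i\le1+o(1).$$

So with probability $1-o(1)$, one $L_i$ equals $1-o(1)$ and the others sum to $o(1)$. The corresponding eigenvector has overlap $1-o(1)$ with $|\sigma\rangle$. Markov's inequality over $\sigma$ completes the proof. ∎

### Derivation of Theorem 3

Outside $\mathcal S$ we have $p\le v^2/D$, so $p$ is uniform on $\mathcal S$ up to a mass $v^2$. It follows that

$$b^2=w_0^2(1-x^2+O(v^2)),\qquad n=|\mathcal S|(1-x^2+O(v^2)),$$

which gives (C). Moreover, $E=E_*+2xw_0+O(v^2w_0)$, with $E_*$ independent of $x$. The density $1/\delta E$ is thus a semicircle of radius $2w_0$ and mass $|\mathcal S|$. Polynomially many windows cover its bulk. It remains to check (A) and (B).

Let $\mathbb P_\beta$ be the Gibbs measure and $\mathbb P_{\mathcal S}$ the uniform measure on $\mathcal S$. Let $\partial a$ be the set of bonds with $a_ia_j=-1$. Then

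$$H_{\rm cl}(\sigma a)-H_{\rm cl}(\sigma)=2\sum_{ij\in\partial a}\sigma_i\sigma_j.$$

By symmetry, every bond variable has mean $-E_{\mathcal S}/(dN)$ under $\mathbb P_{\mathcal S}$. Comparing the mean of the sum with its maximum gives $\mathbb P_{\mathcal S}(\sigma a\notin\mathcal S)\ge|E_{\mathcal S}|/(dN)$ for $a\ne1$. The high-temperature expansion gives $\mathbb P_\beta(H_{\rm cl}=0)\le(\cosh\beta)^{-dN}$. So the integer $E_{\mathcal S}$ is nonzero, and (B) follows.

The fourth root of the sum in (A) is a norm of $\sqrt p$, namely a multiple of the $\ell^4$ norm of its Fourier transform. Splitting $\sqrt p$ into its parts on and off $\mathcal S$ bounds that sum by

$$8|\mathcal S|\,\mathbb P_{\mathcal S}^{\otimes3}(\sigma\tau\tau'\in\mathcal S)+8Dv^4.$$

The conditional probability of each spin value is bounded away from one. Hence every configuration has Gibbs probability at most $e^{-c_1N}$, and $|\mathcal S|$ is exponentially large. In contrast, $Dv^4\le N^2$.

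For the first term, Markov's inequality gives

$$\mathbb P_\beta\big(H_{\rm cl}(\sigma a)=H_{\rm cl}(\sigma)\big)\le\mathbb E_\beta\,e^{-\beta\sum_{ij\in\partial a}\sigma_i\sigma_j}\le(\cosh\beta)^{-|\partial a|}.$$

The middle expression is the ratio of the partition functions without and with the bonds $\partial a$, and the last step is again the high-temperature expansion.

Take $a=\tau\tau'$. For small $c_2$, at most $e^{c_1N/2}$ patterns have $|\partial a|\le c_2N$, so this event has exponentially small probability. Conditioning three Gibbs samples on $\mathcal S$ costs at most a factor $N^6$. Therefore $\mathbb P_{\mathcal S}^{\otimes3}(\sigma\tau\tau'\in\mathcal S)$ is exponentially small, which proves (A). ∎
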